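\documentclass[12pt]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Non-polyhedral optimal approximations of polytopes]{Non-polyhedral optimal $L^p$-approximations of convex polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the convex subsets of prescribed volume of a convex body $\Om\subset\R^n$, consider those whose support function is closest to that of $\Om$ in $L^p(\S^{n-1})$. Fattah, Ftouhi and Zuazua showed that in the plane these sets have a polygonal free boundary, and left the higher-dimensional case open.

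We show that the analogous statement fails in higher dimensions, even when the container is a polytope. For $p=1$ and $n\ge4$, and for $1<p<\infty$ and $n\ge5$, we construct a polytope and a volume for which every solution has infinitely many vertices and infinitely many facets. The facets accumulate at an interior point of the container. The case $p=1$ is the reverse isoperimetric problem of maximizing the mean width at fixed volume.

The proof rests on a self-similar cascade, in which the vertices of an optimal set force new facets and these facets force new vertices. The case $n=3$, and the case $n=4$ with $p>1$, remain open.
\end{abstract}

\maketitle

\section{Introduction and main results}

When a functional with some concavity is minimized among convex sets, one expects the convexity constraint to be saturated and the optimal shapes to be polytopes. This expectation matters in practice, since it would reduce a problem of optimal design to one with finitely many unknowns. The evidence for it is of three kinds.

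\begin{itemize}
\item In the plane, Lamboley and Novruzi \cite{LN} and Lamboley, Novruzi and Pierre \cite{LNP} gave general second order conditions under which optimal shapes are polygonal wherever no inclusion constraint is active.
\item Several planar problems have been solved explicitly, starting from this polygonal structure; see \cite{BH}. The convex subsets of given area and largest perimeter were found by Bogosel \cite{B} in a disk, and by Ait El Manssour, Fattah and Ftouhi \cite{AFF} in a triangle. In an $N$-gon there is always a maximizer with at most $2N$ vertices \cite{B}.
\item In higher dimensions, for large classes of functionals, the Gauss curvature vanishes on the smooth parts of the free boundary \cite{BFL}, and the two-sided admissible deformations form a finite-dimensional space \cite{LNP2}. Polytopes have both properties, but are not characterized by them.
\end{itemize}

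This paper is about the following problem, introduced by Fattah, Ftouhi and Zuazua \cite{FFZ} as a regularization of the sensor design problem of \cite{FZ}. Given a convex body $\Om\subset\R^n$, an exponent $p\in[1,\infty)$ and a volume $c\in[0,|\Om|]$, one looks for
$$(\p_p):\qquad \min\{\J_p(\om)\ |\ \om\subset\Om\ \text{convex},\ |\om|=c\},\qquad \J_p(\om):=\|h_\Om-h_\om\|_{L^p(\S^{n-1})},$$
where $h$ denotes the support function. For $p=1$, this amounts to maximizing the mean width of $\om$.

According to \cite[Theorem 2]{FFZ}, when $n=2$ the free boundary $\partial\om\setminus\partial\Om$ of a solution consists of polygonal lines, and the solutions in a polygonal container are polygons. The extension to higher dimensions is one of the open problems of that paper. Our main results show that neither assertion extends to all dimensions.

\begin{theorem}\label{th:1}
Let $n\ge4$. There exist a polytope $\Om\subset\R^n$ and a volume $c\in(0,|\Om|)$ such that every solution $\om$ of $(\p_1)$ has infinitely many vertices and infinitely many facets. Moreover, there is an interior point of $\Om$ each of whose neighborhoods meets infinitely many facets of $\om$.
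\end{theorem}

\begin{theorem}\label{th:2}
Let $n\ge5$ and $p\in(1,\infty)$. There exist a polytope $\Om\subset\R^n$ and a volume $c\in(0,|\Om|)$ for which the same conclusions hold for every solution of $(\p_p)$.
\end{theorem}

The containers are explicit up to the choice of one small parameter. In dimension four the container has at most $28$ facets. The containers are special, and we do not claim that the solutions remain non-polyhedral when the data are perturbed. However, no bound like the planar bound $2N$ can hold, even for polytopes in general position.

\begin{corollary}\label{cor}
Let $n,p,\Om,c$ be as in Theorem \ref{th:1} or Theorem \ref{th:2}, and let $M\in\mathbb N$. If a convex body $\Om'$ is sufficiently close to $\Om$ in the Hausdorff distance, and $c'$ is sufficiently close to $c$, then every solution of $(\p_p)$ with data $(\Om',c')$ has more than $M$ extreme points.
\end{corollary}

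A few comments on the proof are in order.
\begin{itemize}
\item We never write an optimality condition. Suppose that a minimizer $K$ of the penalized problem is known to lie between two polytopes $I\subset O$. If a vertex of $O$ has a large normal cone and sees little area, then it belongs to $K$. If a facet of $I$ has a large area and cutting along it affects few normal directions, then its hyperplane supports $K$. We build a container in which these two rules can be applied alternately forever.
\item The new vertices lie on two parabolas, contained in two different $2$-faces of the container. Projection from a fixed line identifies the first parabola with a small copy of itself inside the second. Projection from another line does the converse. Thus a known side of the polygon inscribed in one parabola produces a facet, which cuts out a much shorter side on the other parabola, and so on.
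\item Adding a point and cutting off a cap are classical perturbations; they are used for the Mahler volume in \cite{RSW}, for instance. That incidences can determine arbitrarily many successive layers of a $4$-polytope is known from the work of Adiprasito and Ziegler \cite{AZ} on realization spaces. The geometric accumulation of faces resembles chattering in optimal control \cite{ZB}. No result of these works is used below.
\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:not} fixes the notation and describes the two perturbations. The construction and the proofs occupy Section \ref{s:proofs}. Section \ref{s:rem} explains why the mechanism does not operate for $p=\infty$ or $n=3$, and Section \ref{s:con} lists open questions.

\section{Notations and useful results}\label{s:not}

\subsection{Notations}
We refer to \cite{S} for standard facts on convex bodies.
\begin{itemize}
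\item Support functions are extended to the whole space by homogeneity, and $d^H$ is the Hausdorff distance.
\item $N(K,v)$ is the cone of outer normals of $K$ at $v$. For a cone $N$, we write $\angle N$ for the volume of its intersection with the unit ball. A \emph{vertex} of $K$ is a point with $\angle N(K,v)>0$, and a \emph{facet} is a face of codimension one.
\item We write $a\lesssim b$ if $a\le Cb$. Throughout, $C$ denotes positive constants depending only on $n$ and $p$.
\item Let $I\subset O$ be polytopes and $v\in O$. We denote by $Z(I,O,v)$ the set of $x\in O$ for which there is an affine function $f$ with
$$f\le0\ \text{on } I,\qquad f(x)\ge0,\qquad f(v)>0.$$
\item If $H\supset I$ is a closed half-space, $Z^*(I,O,H)$ is the cone of gradients of the affine functions that are nonpositive on $I$ and positive at some point of $O\setminus H$.
\end{itemize}

\subsection{Two perturbations of a convex body}

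\begin{lemma}\label{l:add}
Let $K\subset\R^n$ be a convex body, $v$ a point at distance $\eps>0$ from $K$, and $K'=\conv(K\cup\{v\})$. Let $V$ be the part of $\partial K$ visible from $v$, that is, the set of points having an outer normal $\theta$ with $\theta\cdot v>h_K(\theta)$. Then
$$|K'|-|K|\le\eps\,\H^{n-1}(V).$$
Moreover, there is a unit vector $\theta_0$ such that $(h_{K'}-h_K)(\theta_0+\theta)\ge\eps$ whenever $\theta\cdot v\ge h_K(\theta)$.
\end{lemma}
\begin{proof}
The added volume is $\frac1n\int_V\nu(x)\cdot(v-x)\,d\H^{n-1}$, where $\nu$ is the outer unit normal. The integrand is at most $\eps$. Next, choose a unit vector with $\theta_0\cdot v-h_K(\theta_0)=\eps$ and use the subadditivity of $h_K$.
\end{proof}

\begin{lemma}\label{l:cut}
Let $H=\{f\le0\}$, with $f$ affine and $|\nabla f|=1$. Suppose that $\eps:=\max_Kf>0$ and that $f(o)\le-r<0$ at some point $o\in K$. Then $K'=K\cap H$ satisfies
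$$|K|-|K'|\ge\frac\eps n\,\H^{n-1}(K\cap\partial H),\qquad d^H(K,K')\le\frac\eps r\operatorname{diam}K.$$
\end{lemma}
\begin{proof}
The removed part contains a cone of height $\eps$ over $K\cap\partial H$. The remaining part contains $o+\frac r{r+\eps}(K-o)$.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Construction of the container}

Let $d\ge4$. Let $\rho>0$ be a parameter, to be taken small in terms of $n$ and $p$, and set
$$t_j=\rho^j,\qquad \mu=\rho^2,\qquad \kappa=\rho^{10},\qquad \beta=\kappa\sqrt\rho.$$
Points of $\R^{d+1}$ are written $(\xi,z)$, with $\xi=(x_1,s_1,x_2,s_2,w)\in\R^4\times\R^{d-4}$. We work in the $d$-dimensional Euclidean space
$$\E=\{(\xi,z)\ |\ \sigma(\xi)+z=1\},\qquad \sigma(\xi)=s_1+s_2+\textstyle\sum_rw_r.$$
Affine functions on $\E$ are identified with linear forms on $\R^{d+1}$. We put $o=(0,1)\in\E$ and $[\xi,z]=(\xi,z)/(\sigma(\xi)+z)$. Let $(e_r)$ be the standard basis of $\R^{d-4}$, and consider the following vectors with $w=0$:
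\begin{align*}
\gamma_1(t)&=(t,1,0,0),& a_1&=(-1,1,\mu,-\mu^2),& b_1&=(-2\mu,1,2\mu^2,-\mu^2),\\
\gamma_2(t)&=(0,0,t,1),& a_2&=(\mu,-\mu^2,-1,1),& b_2&=(2\mu^2,-\mu^2,-2\mu,1).
\end{align*}
Let $P$ be the convex cone generated by all the $a_i,b_i,\gamma_i(0),e_r$. Let $\Cc$ be the convex cone generated by $P$, $\gamma_1(t_4)$ and $\gamma_2(t_4)$. Define
$$X_1=x_1+\mu x_2,\qquad S_1=s_1+\mu^2s_2,\qquad G_1=x_2+s_2,\qquad G_1'=x_2+2s_2,$$
and define $X_2,S_2,G_2,G_2'$ by exchanging the indices $1$ and $2$. The whole construction is symmetric under this exchange. We have the following values.
$$\begin{array}{c|cccccc}
&\gamma_1(t)&\gamma_2(t)&a_1&b_1&a_2&b_2\\\hline
X_1&t&\mu t&-(1-\mu^2)&-2\mu(1-\mu^2)&0&0\\
S_1&1&\mu^2&1-\mu^4&1-\mu^4&0&0\\
G_1&0&t+1&\mu-\mu^2&\mu^2&0&1-2\mu\\
G_1'&0&t+2&\mu-2\mu^2&0&1&2-2\mu
\end{array}$$
In particular $S_i,G_i,G_i'\ge0$ on $\Cc$, and $S_i>0$ at every point of $\Cc$ where $X_i>0$. For $j\ge2$ let
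$$\ell^i_j=(t_j+t_{j+1})X_i-t_jt_{j+1}S_i.$$
These forms are nonpositive on $P$. Each of them describes a chord of both parabolas $t\mapsto(\gamma_i(t),t^2)$, with a shift of two in the index:
\begin{equation}\label{chord}
\begin{aligned}
t^2-\ell^1_j(\gamma_1(t))&=(t-t_j)(t-t_{j+1}),\\
t^2-\ell^2_j(\gamma_1(t))&=(t-t_{j+2})(t-t_{j+3}).
\end{aligned}
\end{equation}
Our basic polytope is
$$A=\big\{(\xi,z)\in\E\ \big|\ \xi\in\Cc,\ \ z\ge-\kappa\mu G_i(\xi),\ \ z\ge\kappa\ell^i_j(\xi)\ \text{ for } i=1,2,\ 2\le j\le8\big\}.$$
For $d=4$ the cone $\Cc$ has eight generators, hence at most $12$ facets, so $A$ has at most $28$.

The cascade involves the points and half-spaces
$$v^i_j=[\gamma_i(t_j),\kappa t_j^2],\qquad H^i_j=\{z\ge\kappa\ell^i_j(\xi)\},\qquad H_\infty=\{z\ge0\}.$$
For $k\ge4$ we set
\begin{align*}
I_k&=\conv\big(\{o\}\cup\{[\xi,0]\ |\ \xi\in P\setminus\{0\}\}\cup\{v^i_j\ |\ i=1,2,\ 4\le j\le k\}\big),\\
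O_k&=A\cap H_\infty\cap\bigcap_{2\le j\le k-1}(H^1_j\cap H^2_j).
\end{align*}
By \eqref{chord}, every $I_k$ is contained in every $O_l$. Note also that $O_4=\dots=O_9=A\cap H_\infty$.

\begin{lemma}\label{l:dec}
Let $\xi\in\Cc$.
\begin{enumerate}
\item If $X_i(\xi)>0$ for some $i$, let $m$ be the largest value of $X_i(\xi)/S_i(\xi)$ over such $i$. Then $\xi$ is a nonnegative combination of the $a_i,b_i,e_r$ and of vectors $\gamma_i(\tau)$ with $0<\tau\le m$.
\item If $X_1(\xi)\le0$ and $X_2(\xi)\le0$, then $\xi\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $w=0$.

(1) Say $X_1>0$, and let $\tau=X_1/S_1$. The four vectors $\gamma_1(\tau),\gamma_2(\mu\tau),b_2,a_2$ lie in the three-dimensional space $\{X_1=\tau S_1\}$. Each of the forms
$$x_1-\tau s_1,\qquad G_2',\qquad S_1,\qquad G_1$$
vanishes on two cyclically consecutive ones and is positive on the other two. These forms therefore define the cone generated by the four vectors. If $x_1\ge\tau s_1$, then $\xi$ belongs to this cone and we are done.

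Suppose that $x_1<\tau s_1$. Since $G_2\ge0$, we get $s_1>0$. Since $X_1=\tau S_1$, we get $x_2>\mu\tau s_2$, which together with $G_1\ge0$ gives $x_2>0$. Hence $X_2=(1-\mu^2)x_2+\mu X_1>0$, and we can repeat the argument with the indices exchanged and $\tau'=X_2/S_2$. Either we are done, or $x_2<\tau's_2$, $s_2>0$ and $x_1>0$. In the last case $\xi=s_1\gamma_1(x_1/s_1)+s_2\gamma_2(x_2/s_2)$ is the required decomposition.

(2) Write $\xi=\xi'+\xi''$, with $\xi'\in P$ and $\xi''$ a nonnegative combination of the $\gamma_i(t_4)$. We may assume $\xi''\ne0$. Along the segment $\xi''+s\xi'$, $0\le s\le1$, both $S_i$ are bounded away from zero, and $\max(X_1,X_2)$ is positive at $s=0$. Let $s_0$ be its first zero. Applying (1) and letting $s\uparrow s_0$, we find $\xi''+s_0\xi'\in P$. Hence $\xi\in P$.
\end{proof}

\subsection{Geometric estimates}

To bound normal cones from below we use the following observation. Suppose that $d$ forms with bounded coefficients are nonnegative on a polytope $Q\subset\E$ and vanish at $v\in Q$. Then $\angle N(Q,v)\gtrsim|D|$, where $D$ is the determinant of these forms together with $\sigma+z$.

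We call the $d+1$ points $o,[a_i,0],v^i_4,[e_r,0]$ the \emph{main vertices}, and denote their convex hull by $\Delta'$. As $\rho\to0$, $\Delta'$ converges to a nondegenerate simplex $\Delta$. The polytope $I_4$ is spanned by the main vertices and the four points $[b_i,0]$, $[\gamma_i(0),0]$.

\begin{proposition}\label{p:start}
The following hold.
\begin{enumerate}
\item $d^H(A,I_4)\lesssim\kappa\mu$, $d^H(A,\Delta')\lesssim\mu^2$ and $|A\setminus\Delta'|\lesssim\mu^2$.
\item $\angle N(A,v)\gtrsim1$ at the main vertices, and $\angle N(A,v)\gtrsim\mu$ at $[b_i,0]$ and $[\gamma_i(0),0]$.
\item $\H^{d-1}(I_4\cap\partial H_\infty)\gtrsim1$ and $\angle Z^*(I_4,A,H_\infty)\lesssim\kappa\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
The lower bounds on $z$ in the definition of $A$ will be called \emph{bottom constraints}. They have the form $z\ge\kappa\ell(\xi)$, where $\ell$ has coefficients of size $O(\mu)$.

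(1) The polytope $I_4$ contains $[\xi,z]$ whenever $\xi\in\Cc\setminus\{0\}$ and $z\ge\kappa t_4^2\sigma(\xi)$. This gives the first bound. The other two follow from $t_4=\mu^2$ and
$$b_2=2\mu a_2+(1-2\mu)\big(\gamma_2(0)-\mu^2\gamma_1(0)\big).$$

(2) A bottom constraint is active at each of the listed points except $o$. For the points in the table below, we use this constraint, the forms $w_r$, and the three forms shown. One checks on the generators that they are nonnegative on $\Cc$.
$$\begin{array}{c|c|c}
\text{point}&\text{forms}&\text{order of }|D|\\\hline
{[a_1,0]}&G_2,\ \ S_2,\ \ S_2-X_2&1\\
v^1_4&G_1,\ \ G_1',\ \ G_1'+t_4s_1-x_1&1\\
{[\gamma_1(0),0]}&G_1,\ \ G_1',\ \ G_1+\mu x_1/2&\mu\\
{[b_1,0]}&G_1',\ \ S_2,\ \ S_2-X_2&\mu
\end{array}$$
At $o$ we use $G_1,G_1',G_2,G_2'$ and all the $w_r$. At $[e_r,0]$ we replace $w_r$ in this list by a bottom constraint.

(3) The set $I_4\cap\partial H_\infty$ converges to a facet of $\Delta$. The cone $Z^*(I_4,A,H_\infty)$ is covered by the normal cones of the vertices $v=(\xi,z)$ of $A$ that are not in $I_4$. The number of these vertices is bounded independently of $\rho$.

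For such a vertex, $\xi$ is not on an extreme ray of $\Cc$, because $A$ and $I_4$ coincide over these rays. So the span of the smallest face of $\Cc$ containing $\xi$ contains a unit vector $e$ with $\sigma(e)=0$. Any $\theta\in N(A,v)$ is the gradient of a form $f=g(\xi)+\sum c_l(\kappa\ell_l-z)$ vanishing at $v$, where $g(e)=0$, $c_l\ge0$, and the $\ell_l$ come from bottom constraints. Since $\sum c_l=f(v)-f(o)\lesssim|\theta|$, we get $|\theta\cdot(e,0)|\lesssim\kappa\mu|\theta|$. Hence $\angle N(A,v)\lesssim\kappa\mu$.
\end{proof}

The next two proofs use the same normalization. Let $f$ be an affine function that is nonpositive on $I_k$ and positive somewhere on $A$. If $f(o)=0$, then $f$ depends only on $\xi$ and is nonpositive on the generators of $\Cc$, which is impossible. So, up to a positive factor,
\begin{equation}\label{norm}
f=\kappa\ell(\xi)-z,\qquad \ell=m_1x_1-q_1s_1+m_2x_2-q_2s_2-W(w),
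\end{equation}
where $\ell\le0$ on $P$ and $\ell(\gamma_i(t_j))\le t_j^2$ for $4\le j\le k$. In particular $q_1,q_2\ge0$, and the linear form $W$ is nonnegative on $\Cc$.

\begin{proposition}\label{p:vertex}
Let $k\ge4$ and $v=v^i_{k+1}$. Then $\angle N(O_k,v)\gtrsim\kappa t_k$. Moreover, $Z(I_k,O_k,v)$ is covered by the faces of $I_k$ of dimension at most $d-2$ together with six convex bodies $Q$ satisfying
$$\H^{d-1}(\partial Q)\lesssim t_k,\qquad |Q|\lesssim\beta t_k.$$
\end{proposition}
\begin{proof}
Take $i=1$. The forms $z-\kappa\ell^2_{k-2}$, $z-\kappa\ell^2_{k-1}$, $G_1$, $G_1'$ and $w_r$ vanish at $v$ and are nonnegative on $O_k$. Their determinant is of order $\kappa(t_k-t_{k+2})$, which proves the first claim.

Put $T=t_{k-2}$, so that $T\le\mu$ and $\mu T=t_k$. Let $(\xi,z)\in Z(I_k,O_k,v)$, with $f$ as in \eqref{norm}. Then $0\le z\le\kappa\ell(\xi)$. Let $X=\max(X_1(\xi),X_2(\xi))$.

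If $X\le0$, then $\xi\in P$ by Lemma \ref{l:dec}, so $z=\ell(\xi)=0$. The point lies in $I_k$ and on the supporting hyperplanes $\{z=0\}$ and $\{f=0\}$. They are distinct because $f(v)>0$. So the point belongs to a face of dimension at most $d-2$. From now on $X>0$.

\smallskip
\emph{Step 1: localization.} We have $m_1t_{k+1}-q_1>t_{k+1}^2$ and $m_1t_k-q_1\le t_k^2$. Therefore
$$0<m_1<t_k+t_{k+1}\le2\mu T,\qquad q_1<t_kt_{k+1}\le\mu^2T^2.$$
The inequalities $\ell(b_1)\le0$ and $\ell(a_2)\le0$ now give
$$m_2+q_2/2\le m_1/\mu+T^2,\qquad m_2+q_2\ge\mu m_1.$$
Hence some number $m$ lies in both $[m_2+q_2/2,\,m_2+q_2]$ and $[\mu m_1,\,m_1/\mu+T^2]$. Since $G_1,G_1'\ge0$, we have $m_2x_2-q_2s_2\le mx_2$ on $\Cc$. Thus
$$\ell(\xi)\le m_1x_1+mx_2+CT^2\le\max(m_1X_1,\,m_1X_2/\mu)+CT^2\le2TX+CT^2.$$
For $k\ge5$, the constraints $H^1_{k-3}$ and $H^2_{k-3}$ give $\ell(\xi)\ge\frac T\rho(X-CT)$. Comparing the two bounds, we get $X\lesssim T$. For $k=4$ this holds because $X\le t_4\sigma$ on $\Cc$. Consequently
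\begin{equation}\label{loc}
0<X\lesssim T,\qquad 0\le z\lesssim\kappa T^2.
\end{equation}

\smallskip
\emph{Step 2: covering.} This step is symmetric in the two indices, so assume $X=X_1$. We distinguish four cases.
\begin{itemize}
\item[(a)] $X_1\le t_kS_1$. Then $0<X_1\lesssim t_k$.
\item[(b)] $X_1>t_4S_1$. On the generators of $\Cc$ we have $X_1-t_4S_1\le\mu t_4\sigma$. Hence $0<X_1-t_4S_1\le\mu t_4$, and $0\le S_1\lesssim T/t_4$ by \eqref{loc}.
\item[(c)] $x_2+2\mu s_2>0$. The inequality $X_2\le X_1$ means $x_2\le x_1$, so $(1+\mu)x_2\le X_1\lesssim\mu$. Hence $|x_2|\lesssim\mu$ and $0<X_1\lesssim T$.
\end{itemize}
In each of these three cases the point lies in a fixed parallelepiped of bounded diameter, with height $O(\kappa T^2)$ in the variable $z$ and with base of measure $O(\mu T)=O(t_k)$. Since $\kappa T^2\le\min(t_k,\beta)$, these parallelepipeds satisfy the required bounds.
\begin{itemize}
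\item[(d)] None of the above holds. Then $\tau=X_1/S_1$ lies in $[t_{j+1},t_j]$ for some $4\le j\le k-1$, and $x_2+s_2\ge0\ge x_2+2\mu s_2$.
\end{itemize}
In this case $(x_2,s_2)$ is a nonnegative combination of $(-1,1)$ and $(-2\mu,1)$. Subtract from $\xi$ the corresponding combination of $a_2$ and $b_2$, as well as $\sum w_re_r$. What remains is $S_1\gamma_1(\tau)$. So $\xi$ is in the cone generated by $\gamma_1(t_j),\gamma_1(t_{j+1}),a_2,b_2$ and the $e_r$, on which $\ell\le\ell^1_j$. Since $\kappa\ell^1_j(\xi)\le z\le\kappa\ell(\xi)$, equality holds throughout. Again the point lies in $I_k$ and on two distinct supporting hyperplanes.
\end{proof}

\begin{proposition}\label{p:facet}
Let $k\ge9$. Then
$$\H^{d-1}(I_{k+1}\cap\partial H^i_k)\gtrsim t_k,\qquad \angle Z^*(I_{k+1},O_k,H^i_k)\lesssim\kappa t_{k+1}.$$
\end{proposition}
\begin{proof}
Take $i=1$. The face $I_{k+1}\cap\partial H^1_k$ contains $v^1_k,v^1_{k+1},[a_2,0],[b_2,0]$ and the $[e_r,0]$. These points span a $(d-1)$-simplex whose measure is of order $t_k$.

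Let $f$ be as in \eqref{norm}, nonpositive on $I_{k+1}$ and positive at a point $(\xi,z)\in O_k\setminus H^1_k$. Let $\theta$ be its gradient.

\smallskip
\emph{Step 1: one of the slopes $m_i$ is small.} At $\xi$ we have $\ell^1_k>\max(0,\ell^1_{k-1},\ell^2_{k-1})$. The first two of these inequalities give $0<X_1<t_kS_1$, hence $\ell^1_k\le t_k^2S_1$. The third then gives $X_2\le t_k(S_2+\rho S_1)$. The form $2S_2-\mu^2S_1-\mu X_1$ is nonnegative on the generators of $\Cc$, so $S_1\le2S_2/\mu^2$ at $\xi$. Therefore
$$X_2\le t_k(1+2\rho^{-3})S_2\le\tfrac12t_{k-4}S_2.$$
Since $\ell(\xi)>0$ and $\ell\le0$ on $P$, Lemma \ref{l:dec} shows that $\ell(\gamma_i(\tau))>0$ for some $i$ and some $0<\tau\le t_{k-4}/2$. The rest of the proof is symmetric in the indices, so assume this happens for $i=1$. Using $\ell(\gamma_1(t_{k-4}))\le t_{k-4}^2$, we obtain
$$0\le q_1\le m_1\le2t_{k-4}.$$
As $f(o)=-1$ and $f([\gamma_1(0),0])=-\kappa q_1$, we have $|\theta|\gtrsim1$. The $x_1$-component of $\theta$ is $\kappa m_1$. Hence the gradients for which $m_1\le2t_{k+1}$ contribute $O(\kappa t_{k+1})$ to the solid angle.

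\smallskip
\emph{Step 2: the remaining gradients.} Suppose $m_1>2t_{k+1}$. By \eqref{chord}, the slope of $\ell^2_j$ along $\gamma_1$ is $t_{j+2}+t_{j+3}$. Since $m_1\le2t_5$, there is $j\in\{3,\dots,k-1\}$ and a convex combination $\tilde\ell$ of $\ell^2_{j-1}$ and $\ell^2_j$ whose slope along $\gamma_1$ is $m_1$. The coefficients of $\tilde\ell$ are $O(m_1/\mu)$.

We have $\tilde\ell(\gamma_1(t_{j+2}))=t_{j+2}^2\ge\ell(\gamma_1(t_{j+2}))$. So $\tilde\ell-\ell$ is equal along $\gamma_1$ to a constant $\eta\in[0,q_1]$, and we can write
$$\ell=\tilde\ell-\eta S_1+\alpha G_1+\alpha'G_1'-W$$
with real $\alpha,\alpha'$. Since $\kappa\ell(\xi)>z\ge\kappa\tilde\ell(\xi)$, one of $\alpha,\alpha'$ is positive. Let $u=b_1$ if $\alpha>0$, and $u=a_2$ otherwise. From $G_1'(b_1)=0$ and $G_1(a_2)=0$ we get
$$-Cm_1/\mu\le\ell(u)\le0.$$
Thus the scalar products of $\theta/|\theta|$ with the unit vector of the $x_1$-axis and with $[u,0]-[\gamma_1(0),0]$ are both $O(\kappa\rho^{-6}t_k)$. The second vector has $s_2$-coordinate at least $\mu^2$ in absolute value. The solid angle of these gradients is therefore
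$$\lesssim\mu^{-2}(\kappa\rho^{-6}t_k)^2=\kappa t_{k+1}\,\rho^{-7}t_k\le\kappa t_{k+1}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{th:1}}

For $\lambda>0$, consider the penalized functional
$$\L(K)=|K|+\lambda\int_{\S^{n-1}}(h_\Om-h_K)^p\,d\H^{n-1}$$
on nonempty compact convex subsets of $\Om$. It has a minimizer by the Blaschke selection theorem. Let $c$ be the volume of a minimizer. Every solution of $(\p_p)$ with this volume also minimizes $\L$. So it suffices to prove the conclusions of the theorems for all minimizers of $\L$. The inequalities $0<c<|\Om|$ then follow.

Take $p=1$, $d=n$, $\Om=A$ and $\lambda=1/\beta$, and let $K$ be a minimizer. Since $\L(K)\le|A|$, the set $K$ converges to $\Delta$ as $\rho\to0$. In particular it has interior points. Assume that $K\subset O\subset A$ for some polytope $O$. We have two rules.

\smallskip
\noindent\textbf{Vertex rule.} \emph{If $v\in O\setminus K$ and $V$ is the part of $\partial K$ visible from $v$, then}
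\begin{equation}\label{V}
\angle N(O,v)\lesssim\beta\,\H^{n-1}(V).
\end{equation}
Indeed, by Lemma \ref{l:add} and homogeneity, adding $v$ increases $\int_{\S^{n-1}}h_K$ by at least $C^{-1}\eps\angle N(O,v)$. It increases the volume by at most $\eps\H^{n-1}(V)$.

\smallskip
\noindent\textbf{Facet rule.} \emph{Let $I_k\subset K$, and let $H$ be one of the half-spaces $H_\infty,H^i_j$. If $K\not\subset H$, then}
\begin{equation}\label{F}
\beta\,\H^{d-1}(I_k\cap\partial H)\lesssim\angle Z^*(I_k,O,H).
\end{equation}
Indeed, $o$ is at distance $\gtrsim1$ from $\partial H$. By Lemma \ref{l:cut}, passing to $K'=K\cap H$ decreases the volume by at least $\frac\eps n\H^{d-1}(I_k\cap\partial H)$, and decreases the support function by $O(\eps)$. If $h_{K'}(\theta)<h_K(\theta)$, the function $x\mapsto\theta\cdot x-h_{K'}(\theta)$ shows that $\theta\in Z^*(I_k,O,H)$.

\smallskip
We now run the cascade. If a vertex of $I_4$ were missing from $K$, then \eqref{V} with $O=A$ and Proposition \ref{p:start}(2) would give $\mu\lesssim\beta$. This is false for small $\rho$, so $I_4\subset K$. If $K\not\subset H_\infty$, then \eqref{F} and Proposition \ref{p:start}(3) would give $\beta\lesssim\kappa\mu$, which is also false. Hence $I_4\subset K\subset O_4$.

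Suppose that $I_k\subset K\subset O_k$ for some $k\ge4$. If $v=v^i_{k+1}\notin K$, the visible set $V$ is contained in $Z(I_k,O_k,v)$. The part of $\partial K$ inside a convex body $Q$ has measure at most $\H^{n-1}(\partial Q)$. So Proposition \ref{p:vertex} and \eqref{V} give
\begin{equation}\label{c1}
\kappa t_k\lesssim\beta t_k=\sqrt\rho\,\kappa t_k.
\end{equation}
This is false, and therefore $I_{k+1}\subset K$. If $k\le8$, then $O_{k+1}=O_k$. If $k\ge9$ and $K\not\subset H^i_k$, then Proposition \ref{p:facet} and \eqref{F} give
\begin{equation}\label{c2}
\beta t_k\lesssim\kappa t_{k+1}=\sqrt\rho\,\beta t_k.
\end{equation}
This is false too, so $K\subset O_{k+1}$. The constants in \eqref{c1} and \eqref{c2} do not depend on $k$. Thus, for one sufficiently small $\rho$,
$$I_k\subset K\subset O_k\qquad\text{for all }k\ge4.$$

By Propositions \ref{p:vertex} and \ref{p:facet}, each $v^i_k$ with $k\ge5$ is a vertex of $K$, and each $K\cap\partial H^i_k$ with $k\ge9$ is a facet. The facet $K\cap\partial H^1_k$ contains the point $[\gamma_1(t_k)+a_2+b_2+\sum e_r,\kappa t_k^2]$. These points converge to
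$$x_*=[\xi_*,0],\qquad \xi_*=\gamma_1(0)+a_2+b_2+\textstyle\sum_re_r.$$
The summands of $\xi_*$ form a basis of $\{X_1=0\}$, and $\Cc$ has points on both sides of this hyperplane. So $\xi_*$ is interior to $\Cc$. Moreover $G_i(\xi_*)>0$ and $\ell^i_j(\xi_*)<0$. Hence $x_*$ is interior to $A$. \qed

\subsection{Proof of Theorem \ref{th:2}}

For $p>1$, the derivative of $(h_\Om-h_K)^p$ with respect to $h_K$ vanishes where the two support functions agree. The vertex rule then fails at the vertices of the container. We use one more dimension to create a gap between $\Om$ and $K$.

Take $d=n-1$ and write points of $\E\times\R$ as $(x,y)$ and directions as $\theta=(\theta',\theta_n)$. Set
$$\Om=A\times[-\beta,\beta],\qquad \lambda=\Lambda\beta^{1-p},$$
where $\Lambda$ is chosen as follows. For a vertex $q$ of $\Delta$, let $c_q>0$ be the integral of $\theta_n^p$ over the set of $\theta\in\S^{n-1}$ with $\theta'\in N(\Delta,q)$ and $\theta_n>0$. The function
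$$\psi_q(s)=\Lambda c_qs^p-\frac{|\Delta|}{n}\,s,\qquad s\ge0,$$
has a unique minimizer $\delta_q>0$. We fix $\Lambda=\Lambda(n,p)$ so that every $\delta_q$ is less than $1/2$. Let $\delta$ be the affine function on $\E$ with $\delta(q)=\delta_q$.

\begin{proposition}\label{p:flat}
Let $K=K_\rho$ be any minimizer of $\L$. For small $\rho$, the set $K$ has two supporting hyperplanes $y=\beta\varphi^+(x)$ and $y=-\beta\varphi^-(x)$, lying respectively above and below it, with the following properties as $\rho\to0$. The affine functions $\varphi^\pm$ converge to $1-\delta$, and each of the two contact faces projects onto a subset of $\E$ of volume $|\Delta|+o(1)$.
\end{proposition}
\begin{proof}
\emph{Step 1: the rescaled limit.} From $\L(K)\le|\Om|$ we get
\begin{equation}\label{Lp}
\|h_\Om-h_K\|_{L^p}\lesssim\beta.
\end{equation}
Hence $K\to\Delta\times\{0\}$. Along a subsequence, the sets $\hat K=\{(x,y/\beta)\ |\ (x,y)\in K\}$ converge to a convex set $\hat K_0\subset\Delta\times[-1,1]$ that projects onto $\Delta$. Let $[-1+s_q^-,1-s_q^+]$ be its fiber over the vertex $q$. The convex hull of these $n$ fibers has volume $\frac{|\Delta|}n\sum_q(2-s_q^+-s_q^-)$.

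If $\theta'$ is interior to $N(\Delta,q)$, the support points of $K$ in the direction $\theta$ converge to $(q,0)$. Therefore $\liminf(h_\Om-h_K)(\theta)/\beta\ge|\theta_n|s_q^\pm$, where $\pm$ is the sign of $\theta_n$. By Fatou's lemma,
$$\liminf\frac{\L(K)}\beta\ge2|\Delta|+\sum_q\big(\psi_q(s_q^+)+\psi_q(s_q^-)\big).$$
The inequality is strict if $\hat K_0$ has larger volume than the convex hull of the fibers. On the other hand, the competitor $\{x\in A,\ |y|\le\beta(1-\delta(x))\}$ and dominated convergence give
$$\limsup\frac{\L(K)}\beta\le2|\Delta|+2\sum_q\psi_q(\delta_q).$$
It follows that the whole family $\hat K$ converges to $\hat K_0=\{x\in\Delta,\ |y|\le1-\delta(x)\}$.

\smallskip
\emph{Step 2: choice of the hyperplane.} Let $\eta=\beta+d^H(\hat K,\hat K_0)$. Let $U$ be the closed $\sqrt\eta$-neighborhood of the vertices of $\Delta$, and let $L=\conv(K\cap(U\times\R))$. The rescaled sets $\hat L$ also converge to $\hat K_0$. For almost every fixed $\theta$, the support points of $K$ are within $O(\eta)$ of a vertex of $\Delta\times\{0\}$. So the set $E=\{\theta\in\S^{n-1}\ |\ h_L(\theta)<h_K(\theta)\}$ has measure $o(1)$.

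Let $y=\beta\varphi^+(x)$ support $L$ at its highest point over the centroid of $\Delta$. This point is a convex combination of points of $K\cap(U\times\R)$ lying in the hyperplane. They must include a point near each vertex of $\Delta$. Hence the contact face projects onto a set of volume $|\Delta|+o(1)$, and $\varphi^+\to1-\delta$.

\smallskip
\emph{Step 3: the hyperplane supports $K$.} Suppose that $\eps=\max_K(y-\beta\varphi^+(x))$ is positive. Note that $\eps\le\beta$. Consider
$$K'=\conv\big\{(x,\min(y,\beta\varphi^+(x)))\ \big|\ (x,y)\in K\big\}\subset\Om.$$
Then $L\subset K'$, and $h_{K'}\ge h_K-\eps$ on the sphere. By H\"older's inequality and \eqref{Lp}, the second term of $\L$ increases by at most
$$\lambda p\,\eps\int_E(h_\Om-h_K+\beta)^{p-1}\,d\H^{n-1}=o(\eps).$$
The part of $K$ above the hyperplane contains a cone over the contact face, so $|K\setminus K'|\gtrsim\eps$.

The set $K'\setminus K$ lies below $K$, within vertical distance $\eps$. Fix a compact subset of the interior of $\Delta$. The lower supporting hyperplanes of $\hat K$ over this subset converge uniformly to $y=-1+\delta(x)$. For small $\rho$ they therefore stay below $y=\varphi^+(x)$ over $A$, and the corresponding hyperplanes of $K$ also support $K'$. So nothing is added over this subset, and $|K'\setminus K|=o(\eps)$.

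We conclude that $\L(K')<\L(K)$ for small $\rho$, a contradiction. The lower hyperplane is obtained in the same way.
\end{proof}

For $Q\subset A$ we now write
$$Q^\sharp=\{(x,y)\ |\ x\in Q,\ -\beta\varphi^-(x)\le y\le\beta\varphi^+(x)\},\qquad v^\pm=(v,\pm\beta\varphi^\pm(v)).$$
By Proposition \ref{p:flat}, $K\subset A^\sharp$, and $1/4\le\varphi^\pm\le1-C^{-1}$ on $A$. Assume that $K\subset O^\sharp$ for a polytope $O\subset A$. For each direction $\theta$, let $f_\theta(x)$ be the maximum of $\theta\cdot(x,y)$ over the fiber $\{x\}^\sharp$. It is an affine function of $x$, with gradient $\theta'+\beta|\theta_n|\nabla\varphi^\pm$, where $\pm$ is the sign of $\theta_n$.

\smallskip
\emph{The vertex rule.} Let $v\in O$ with $v^+\notin K$, and apply Lemma \ref{l:add} to $v^+$. The directions
$$(\theta'-\beta\theta_n\nabla\varphi^+,\ \theta_n),\qquad \theta'\in N(O,v),\quad |\theta'|\le1,\quad 2\le\theta_n\le3,$$
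form a bounded subset of $N(O^\sharp,v^+)$ of volume $\angle N(O,v)$. On its translate by $\theta_0$ we have $h_{K'}-h_K\ge\eps$. There we also have $h_\Om-h_{K'}\gtrsim\beta$, since the last coordinate is at least $1$ and $K'\subset A^\sharp$. By homogeneity, the second term of $\L$ decreases by at least $C^{-1}\eps\angle N(O,v)$. The same applies to $v^-$. So, if $v^\pm\notin K$ and $V$ is the part of $\partial K$ visible from it,
\begin{equation}\label{V2}
\angle N(O,v)\lesssim\H^{n-1}(V).
\end{equation}
If $I_k^\sharp\subset K$, the functions $f_\theta-h_K(\theta)$ show that $V\subset Z(I_k,O,v)\times[-\beta,\beta]$.

\smallskip
\emph{The facet rule.} Let $I_k^\sharp\subset K$, and suppose that $K'=K\cap(H\times\R)$ differs from $K$, with $H$ as in \eqref{F}. By Lemma \ref{l:cut}, the volume decreases by at least $C^{-1}\eps\beta\,\H^{d-1}(I_k\cap\partial H)$, and the support function decreases by $O(\eps)$. Since $K'\supset I_4^\sharp$, Proposition \ref{p:start}(1) gives $h_\Om-h_{K'}\lesssim\beta$ on the sphere. If $h_{K'}(\theta)<h_K(\theta)$, the function $f_\theta-h_{K'}(\theta)$ shows that $\nabla f_\theta\in Z^*(I_k,O,H)$. By Fubini's theorem, these directions have measure $\lesssim\angle Z^*(I_k,O,H)$. So the second term of $\L$ increases by at most $C\eps\angle Z^*(I_k,O,H)$, and \eqref{F} holds unchanged.

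\smallskip
\emph{The cascade.} No relative interior point of the two faces of Proposition \ref{p:flat} is visible from a point of $A^\sharp$. Moreover $\H^{n-1}(\partial K)\le2|A|+C\beta$. Hence $\H^{n-1}(V)=o(1)$. By \eqref{V2} and Proposition \ref{p:start}(2), $K$ contains $v^\pm$ for every main vertex $v$.

The projections of both faces now contain $\Delta'$. This improves the bound to
$$\H^{n-1}(V)\le2|A\setminus\Delta'|+C\beta\lesssim\mu^2.$$
The four remaining vertices of $I_4$ have solid angles $\gtrsim\mu$, so \eqref{V2} gives $I_4^\sharp\subset K$. As before, \eqref{F} then gives $K\subset O_4^\sharp$.

Suppose that $I_k^\sharp\subset K\subset O_k^\sharp$. For each body $Q$ of Proposition \ref{p:vertex}, the surface area of $Q\times[-\beta,\beta]$ is $2|Q|+2\beta\H^{d-1}(\partial Q)\lesssim\beta t_k$. The faces of dimension at most $d-2$ contribute no area. So if $(v^i_{k+1})^\pm\notin K$, then \eqref{V2} yields the false inequality \eqref{c1}. Hence $I_{k+1}^\sharp\subset K$. The facet step is again settled by \eqref{c2}.

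Thus $I_k^\sharp\subset K\subset O_k^\sharp$ for all $k\ge4$. The points $(v^i_k)^\pm$ are vertices of $K$. The hyperplanes $\partial H^1_k\times\R$, $k\ge9$, carry facets of $K$, and these facets accumulate at the interior point $(x_*,0)$ of $\Om$. \qed

\subsection{Proof of Corollary \ref{cor}}

Suppose that $(\Om_l,c_l)\to(\Om,c)$ and that there are solutions $\om_l$ with at most $M$ extreme points. A subsequence converges to a polytope $\om\subset\Om$ of volume $c$.

Let $K$ be a solution for $(\Om,c)$. Then $K\cap\Om_l\to K$. We bring the volume of $K\cap\Om_l$ to $c_l$, either by a contraction or by a Minkowski convex combination with $\Om_l$. Since $0<c<|\Om|$, the adjusted sets still converge to $K$. Comparing them with $\om_l$ and passing to the limit, we get $\J_p(\om)\le\J_p(K)$. So the polytope $\om$ is a solution for $(\Om,c)$, a contradiction. \qed

\section{Some remarks on the cases $p=+\infty$ and $n=3$}\label{s:rem}

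\subsection{The case $p=+\infty$}
The assumption $p<\infty$ cannot be removed. For the Hausdorff distance one has the following elementary fact in every dimension; compare \cite[Proposition 8]{FZ}.

\begin{proposition}
Let $\Om$ be a polytope with $N$ vertices and let $0<c<|\Om|$. Every minimizer of $d^H(\om,\Om)$ among convex bodies $\om\subset\Om$ of volume $c$ is a polytope with at most $N$ vertices.
\end{proposition}
\begin{proof}
Let $Q\subset\om$ be the convex hull of the points of $\om$ nearest to the vertices of $\Om$. The distance to $Q$ is a convex function, so $d^H(Q,\Om)=d^H(\om,\Om)$. If $Q\ne\om$, then $|Q|<c$. In that case some set $(1-s)Q+s\Om$ with $s>0$ has volume $c$ and is strictly closer to $\Om$, a contradiction.
\end{proof}

\subsection{The case $n=3$}
In our cascade, each new vertex is determined by $n$ earlier facets, and each new facet by $n$ earlier vertices. In $\R^3$ such a process must stop. Suppose that it starts from $N_0$ vertices and facets of a convex body and runs for $N$ steps. The resulting vertex--facet incidence graph is planar and bipartite, with $N_0+N$ nodes and at least $3N$ edges. Euler's formula gives $3N\le2(N_0+N)-4$, so $N\le2N_0-4$. A three-dimensional counterexample would therefore need a different mechanism.

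\section{Conclusions and perspectives}

In the dimensions covered by Theorems \ref{th:1} and \ref{th:2}, finitely many linear constraints can produce optimal shapes with infinitely many faces. Several questions remain.
\begin{itemize}
\item \textbf{Dimension three.} Are the solutions of $(\p_p)$ in a polytope of $\R^3$ always polytopes? The count above suggests that they may be, but it is not a proof.
\item \textbf{Dimension four with $p>1$.} The fifth dimension in Theorem \ref{th:2} is used only to separate $h_\Om$ from $h_K$. We do not know whether it is needed.
\item \textbf{Generic data.} The inequalities \eqref{c1} and \eqref{c2} fail at every step because areas and solid angles decay at exactly the same rate. Can non-polyhedral solutions occur for an open set of polytopal containers in $\R^4$?
\item \textbf{Branching cascades.} Our construction iterates a single contraction. With several contractions, one may ask whether a polytopal container can force a Cantor set of extreme points.
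\end{itemize}

\begin{thebibliography}{99}

\bibitem{AZ} K. A. Adiprasito and G. M. Ziegler. Many projectively unique polytopes. \emph{Invent. Math.}, 199:581--652, 2015.

\bibitem{AFF} R. Ait El Manssour, Z. Fattah and I. Ftouhi. The reverse isoperimetric inequality for convex shapes included in a triangle. arXiv:2610.36220, 2026.

\bibitem{BH} C. Bianchini and A. Henrot. Optimal sets for a class of minimization problems with convex constraints. \emph{J. Convex Anal.}, 19(3):725--758, 2012.

\bibitem{B} B. Bogosel. A reverse isoperimetric inequality for convex shapes with inclusion constraint. \emph{J. Math. Anal. Appl.}, 540(2):128636, 2024.

\bibitem{BFL} D. Bucur, I. Fragal\`a and J. Lamboley. Optimal convex shapes for concave functionals. \emph{ESAIM Control Optim. Calc. Var.}, 18(3):693--711, 2012.

\bibitem{FFZ} Z. Fattah, I. Ftouhi and E. Zuazua. Optimal $L^p$-approximation of convex sets by convex subsets. \emph{Nonlinear Anal.}, 261:113866, 2025.

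\bibitem{FZ} I. Ftouhi and E. Zuazua. Optimal design of sensors via geometric criteria. \emph{J. Geom. Anal.}, 33:253, 2023.

\bibitem{LN} J. Lamboley and A. Novruzi. Polygons as optimal shapes with convexity constraint. \emph{SIAM J. Control Optim.}, 48(5):3003--3025, 2009/10.

\bibitem{LNP} J. Lamboley, A. Novruzi and M. Pierre. Regularity and singularities of optimal convex shapes in the plane. \emph{Arch. Ration. Mech. Anal.}, 205(1):311--343, 2012.

\bibitem{LNP2} J. Lamboley, A. Novruzi and M. Pierre. Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications. \emph{J. Funct. Anal.}, 270(7):2616--2652, 2016.

\bibitem{RSW} S. Reisner, C. Sch\"utt and E. M. Werner. Mahler's conjecture and curvature. \emph{Int. Math. Res. Not.}, 2012(1):1--16, 2012.

\bibitem{S} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

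\bibitem{ZB} M. I. Zelikin and V. F. Borisov. \emph{Theory of Chattering Control}. Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
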